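\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb E}
\newcommand{\sm}{\setminus}

\begin{document}

\title{Replica-symmetry breaking patterns and positivity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{center}{\sc Abstract}\end{center}
{\em\small The residual symmetry groups available to a theory with $0\le n<1$ replicas are classified under two assumptions: the group has finitely many orbits on $k$-tuples of replicas for every $k$, and the replica sums give these orbits positive probabilities. Every such group is a multiple wreath product. Its factors are symmetric groups, one of the two symmetry groups of a circle, or members of two families of tree groups, and all of these occur. If the order parameters are the multi-overlaps of a random spin configuration, only Parisi's group survives.}

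\section{Introduction}

In the replica method a glassy phase is described by breaking the permutation group $S_n$ of the replicas to a subgroup $H$, and then continuing $n$ to zero \cite{MPV}. Parisi's Ansatz \cite{Parisi} arranges the replicas into nested blocks of sizes $p_0=n,p_1,\ldots,p_R$. B\'antay and Zala \cite{BZ} took its residual group
\begin{equation}\label{parisi}
S_{p_R}\wr S_{p_{R-1}/p_R}\wr\cdots\wr S_{p_0/p_1}
\end{equation}
as their starting point, and showed that this group alone accounts for the block structure of the Hessian found in \cite{TDK}.

This leaves open why the group should be \eqref{parisi}. For integer $n$ any subgroup of $S_n$ is a candidate. What restricts the choice for $n<1$ is that normalized replica sums must be probabilities. For a two-index order parameter $q_{\alpha\beta}$ the effect of this requirement is understood. Parisi and Ricci-Tersenghi \cite{PRT} argued that, together with replica equivalence and separability, it leads to ultrametricity, and Panchenko \cite{Pan} proved that the Ghirlanda--Guerra identities \cite{GG} imply ultrametricity. These results concern the orbits of $H$ on pairs. Order parameters and vertices of higher rank depend on the orbits on longer tuples, and a permutation group is far from being determined by its orbits on pairs.

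The present paper determines the whole group, assuming that $n\ge0$ and that there are finitely many orbits on $k$-tuples for each $k$. Nothing else is assumed about its shape, not even transitivity. The wreath product structure turns out to be forced, but its factors need not be symmetric groups. At $n=0$ the outermost factor may be the group of a circle. Any factor with $p_i/p_{i+1}\ge1/2$ may be the group of a rooted tree. For $1/2<p_i/p_{i+1}\le2/3$ it may also be the group of a rooted tree each of whose nodes carries an unrooted tree. There are no other possibilities (Theorem~\ref{main}). In probabilistic terms, this lists all exchangeable structures with finitely many types of $k$-tuples that satisfy the Ghirlanda--Guerra identities of every rank. We also show that spin configurations cannot tell the additional factors from symmetric groups (Theorem~\ref{spins}).

To give a meaning to a non-integer number of replicas we use the measures of Harman and Snowden \cite{HS}. These have been determined for particular groups, among them circles \cite{Snowden} and several classes of trees \cite{HNS,CR}, and the unrooted trees used below are those of \cite{HNS}. Here the group is the unknown and only the signs of the measure are prescribed. The main step is to show that these signs force a strong form of the Jordan property. The case analysis that follows is modelled on the theory of infinite Jordan groups \cite{AM,AN}, although it does not use their classification.

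\section{Positive patterns}

Let $\Omega$ be a countably infinite set of replica labels and $H$ a group of permutations of $\Omega$. We assume that $H$ is \emph{oligomorphic}, i.e.\ has finitely many orbits on each $\Omega^k$. We also assume that it is \emph{closed}, i.e.\ contains every permutation that agrees on each finite set with some element of $H$. The latter holds for the symmetry group of any family of order parameters. A closed group is determined by its orbits on tuples.

For finite $F\subset\Omega$ let $H_F$ be the pointwise stabilizer, and write $Fa$ for $F\cup\{a\}$. A subset of $\Omega$ is \emph{definable over $F$} if it is $H_F$-invariant, and \emph{definable} if this holds for some finite $F$. A \emph{counting rule} is a real function $\mu$ on definable sets with the following two properties, where $\mu(a|F)$ denotes the count of the orbit $H_Fa$.
\begin{itemize}
\item[(M1)] $\mu$ is $H$-invariant and finitely additive, and points have count $1$.
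\item[(M2)] $\mu(a|F)\,\mu(b|Fa)=\mu(b|F)\,\mu(a|Fb)$ for $F\ne\emptyset$.
\end{itemize}
The second condition says that replica sums may be done in any order. With (M2) imposed also for $F=\emptyset$, this is a measure on a Fra\"iss\'e class in the sense of \cite{HS,HNS}. That extra case will be automatic for the groups of Theorem~\ref{main}. We call $(\Omega,H,\mu)$ a \emph{pattern} and $n=\mu(\Omega)$ its \emph{degree}.

Given a set $F$ of $k\ge1$ replicas, the replica method assigns the probability
\begin{equation}\label{prob}
\mu(O)/(n-k)
\end{equation}
to the event that a further replica lies in the $H_F$-orbit $O\subset\Omega\sm F$. For $n<1$ the denominator is negative. We therefore call the pattern \emph{positive} if
\begin{itemize}
\item[(P)] $\mu(D)<0$ whenever $F\neq\emptyset$ and $D\neq\emptyset$ is definable over $F$ and disjoint from $F$.
\end{itemize}
By (P) we have $n<1$, and $H_F$ has no finite orbit outside $F$. If $H$ is intransitive, each of its orbits is definable over a point outside it, so that $n<0$. Thus for $n\ge0$ replica equivalence is a consequence of positivity.

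The notion can be stated without negative counts. Consider an exchangeable random relational structure on $\{1,2,\ldots\}$, and let $\tau_k$ be its restriction to $\{1,\ldots,k\}$. Suppose that each $\tau_k$ takes finitely many values and that $\tau_1$ is constant. The \emph{Ghirlanda--Guerra identities of all ranks} read
\begin{equation}\label{gg}
(k-n)\,\E[\psi(k+1)\,|\,\tau_k]=(j-n)\,\E[\psi(j+1)\,|\,\tau_j]+\sum_{l=j+1}^k\psi(l),
\end{equation}
where $1\le j\le k$ and $\psi(l)$ is any function of the structure on the tuple $(1,\ldots,j,l)$. The usual identities are the case $j=1$, $n=0$.

\begin{proposition}\label{equiv}
For $0\le n<1$, the structures satisfying \eqref{gg} are those generated by the rule \eqref{prob} from positive patterns of degree $n$, up to naming the orbits.
\end{proposition}

\begin{proof}
Take the class of finite structures of positive probability. Give a one-point extension $\tau'$ of a structure $\tau$ on $j\ge1$ points the count $(n-j)\,\mathbb P(\tau'|\tau)<0$. By \eqref{gg}, when another point is adjoined, this count is the sum of the counts of the refinements of $\tau'$, plus $1$ if the adjoined point itself realizes $\tau'$. In particular a refinement exists, so the class has the amalgamation property. On its Fra\"iss\'e limit the counts satisfy (M1) and (P), and (M2) is exchangeability.

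Conversely, for a positive pattern (M1) gives \eqref{gg}. Condition (M2) gives invariance under adjacent transpositions other than $(1\,2)$. Invariance under $(1\,2)$ follows from Theorem~\ref{main}, by which all orbits on pairs are symmetric.
\end{proof}

\section{The decomposition of $H$}

We first treat patterns that have no blocks, and then add the levels one at a time. Both steps rest on the same consequence of positivity.

An \emph{$F$-block} is a class of an $H_F$-invariant equivalence relation on an $H_F$-orbit in $\Omega\sm F$. Its images under $H_F$ are its \emph{conjugates}. An $F$-block is definable over $Fy$ for each of its points $y$. The \emph{cells over $F$} are the parts of the finest $H_F$-invariant partition of $\Omega\sm F$ into finitely many parts; this exists because $H_F$ is oligomorphic.

Let $H^D$ be the subgroup fixing every point outside $D$. If $H^D$ is transitive on $D$, then $D$ is a \emph{Jordan set}. We call $D$ \emph{solid} if $H^D$ preserves no partition of $D$ into finitely many parts other than the one-part partition. Solid sets are Jordan sets. Finally, a positive pattern is \emph{regular} if no $F$-block other than $\Omega$ has count zero.

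\begin{proposition}\label{local}
{\rm(a)} A positive pattern of degree $n\ge0$ is regular.

{\rm(b)} In a regular pattern, $H^D$ is oligomorphic on $D$ for every definable set $D$.

{\rm(c)} In a regular pattern, all cells over non-empty sets and all blocks of positive count are solid.
\end{proposition}

The proof is in Appendix~\ref{appB}. Two consequences for regular patterns will be used repeatedly.

\emph{Persistence.} A solid set disjoint from $F$ lies in a single cell over $F$. Hence a cell over $F\neq\emptyset$ remains a cell over every finite $F'\supset F$ that it does not meet.

\emph{Sections.} Let $M'\subsetneq M$ be $F$-blocks with $\mu(M')>0$, and let $M/M'$ be the set of conjugates of $M'$ inside $M$. This set is infinite, since $\mu(M\sm M')<0$. Equip it with the closure of the group induced by the stabilizer of $M$ in $H_F$, and with the counting rule $\mu/\mu(M')$. Let $S$ be a non-empty set of representatives of finitely many conjugates. The conjugates are solid. So an element fixing the represented ones can be corrected to fix $S$, without changing its action on $M/M'$, and each of the others lies in one cell over $F\cup S$. Therefore the orbits, blocks and cells of $M/M'$ over the image of $S$ lift to orbits, blocks and cells over $F\cup S$. It follows that $M/M'$ is a regular pattern of degree $\mu(M)/\mu(M')$.

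\subsection{The $R=0$ case ($H$ primitive)}

The following patterns are constructed in Appendix~\ref{appA}.
\begin{itemize}
\item $S_t$ is the full symmetric group with $\mu(\Omega\sm F)=t-|F|$. The symbol $S_2$ denotes the ordinary group on two points.
\item $Z$ is the group of the cyclic order on $\mathbb Q/\mathbb Z$, and $Z^\pm$ is its extension by reflections. Every open arc has count $-1$.
\item $T(K)$ acts on the leaves of a densely branching rooted tree, the children of each node being permuted by the $2$-transitive pattern $K$. If $K$ has degree $s$, then $T(K)$ has degree $1/s$.
\item $U_s$, for $3/2\le s<2$, acts on the leaves of an unrooted tree. It has degree $s$, and its point stabilizer is $T(S_{1/(s-1)})$.
\end{itemize}

\begin{table}[ht]
\[
\begin{array}{|l|l|l|c|c|}\hline
\mbox{\em Family}&\mbox{\em Symbol}&\mbox{\em Degree}&\mbox{\em Triples}&\mbox{\em Quadruples}\\ \hline
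\mbox{symmetric}&S_t&0\le t<1&1&1\\ \hline
\mbox{circle}&Z&t=0&2&6\\
&Z^\pm&t=0&1&3\\ \hline
\mbox{tree}&T(S_2)&t=1/2&3&15\\
&T(S_{1/t})&1/2<t<1&4&26\\ \hline
\mbox{tree of trees}&T(U_{1/t})&1/2<t<2/3&4&29\\
&T(U_{3/2})&t=2/3&4&28\\ \hline
\end{array}
\]
\caption{Primitive positive patterns of degree $t\ge0$, with the numbers of orbits on ordered triples and quadruples of distinct replicas.}\label{tab}
\end{table}

\begin{proposition}\label{prim}
The primitive positive patterns of degree $t\ge0$ are exactly those of Table~\ref{tab}. All are $2$-transitive. For $t>0$, every orbit of $H_F$ outside a non-empty finite set $F$ is a cell.
\end{proposition}

The proof, given in Appendix~\ref{appC}, examines how the stabilizers of one and of two points cut up $\Omega$.

\subsection{Generalization to $R>0$}

Let the pattern be positive of degree $n\ge0$. Every $\emptyset$-block $B\ne\Omega$ has count greater than $n$, because $\mu(\Omega\sm B)<0$. By Lemma~\ref{nest} of Appendix~\ref{appB}, the blocks containing a point $x$ form a chain
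\[
\Omega=B_0\supsetneq B_1\supsetneq\cdots\supsetneq B_{R+1}=\{x\},
\]
which is finite because $H$ is oligomorphic. By (P) the counts $p_i=\mu(B_i)$ increase strictly. Each section $P_i=B_i/B_{i+1}$ is primitive of degree $p_i/p_{i+1}\in[0,1)$, so it appears in Table~\ref{tab}.

It remains to show that $H$ is the full wreath product of the $P_i$. We use induction on $R$. For $R\ge1$, the block $B_1$ is a positive pattern of degree $p_1>0$, so its group is $K=P_R\wr\cdots\wr P_1$. An orbit of $K$ over a non-empty finite set $F\subset B_1$, outside $F$, is the lift of an orbit in one of the factors. By Proposition~\ref{prim} and persistence, it is a cell.

The group $N=H^{B_1}$ is normal in the stabilizer of $B_1$. By Proposition~\ref{local} it is transitive and oligomorphic on $B_1$. The orbits of $N_F$ on $B_1\sm F$ thus form a finite $H_F$-invariant partition, and are unions of cells. Hence they coincide with the orbits of $K_F$. By induction on the length of a tuple, $N$ and $K$ have the same orbits on tuples.

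So $H$ can act by $K$ in any one block while fixing all the others. The $H$-orbit of a tuple is then determined by the $P_0$-orbit of its blocks and the $K$-orbits of its parts, which means that $H=K\wr P_0$. The counts of the orbits are those of $K$ inside an occupied block, and $p_1$ times those of $P_0$ elsewhere. Together with the constructions of Appendix~\ref{appA}, this proves the main result.

\begin{theorem}\label{main}
Let $H$ be a closed oligomorphic group with a positive counting rule of degree $n\ge0$. Then there are numbers $n=p_0<p_1<\cdots<p_R<p_{R+1}=1$ such that the pattern is isomorphic to
\[
P_R\wr P_{R-1}\wr\cdots\wr P_0,
\]
where $P_i$ is an entry of Table~\ref{tab} of degree $p_i/p_{i+1}$. The numbers $p_i$ and the factors $P_i$ are uniquely determined. Conversely, every such product is a positive pattern of degree $n$.
\end{theorem}

\section{Discussion}

All the factors are $2$-transitive. An invariant two-index order parameter is therefore always a Parisi matrix, in agreement with \cite{Pan}. The differences between patterns begin with three replicas, and Table~\ref{tab} shows that four replicas suffice to distinguish its rows. A circle can only be the outermost factor, and only at $n=0$. If $n>0$ and $p_i<p_{i+1}/2$ for all $i$, the group \eqref{parisi} is the only one.

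Proposition~\ref{equiv} turns Theorem~\ref{main} into a classification of the solutions of \eqref{gg} with finitely many types and $0\le n<1$. Products of symmetric factors give the nested partitions of the Ruelle cascades, and $Z$ gives the uniformly random cyclic order. For $T(S_\alpha)$ with $1<\alpha\le2$, the rule \eqref{prob} attaches the next leaf to an edge with weight $\alpha-1$, or to a node having $d$ children with weight $d-\alpha$. This is Marchal's algorithm for the $\alpha$-stable tree \cite{Marchal}. Thus identities from spin glass theory single out the stable trees, although no tree is assumed.

Can the additional factors be seen in a spin system? Let $\widehat H$ be the group \eqref{parisi} with the same blocks as $H$.

\begin{theorem}\label{spins}
Let $H$ be as in Theorem~\ref{main}, and let $(\sigma_\alpha)_{\alpha\in\Omega}$ be random variables in a standard Borel space. If their joint law is $H$-invariant, it is $\widehat H$-invariant. In particular, if $\sigma_\alpha=\pm1$ and $H$ is the group of all permutations preserving the multi-overlaps $q_{\alpha_1\ldots\alpha_k}=\E\,\sigma_{\alpha_1}\cdots\sigma_{\alpha_k}$, then $H=\widehat H$.
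\end{theorem}

\begin{proof}
Fix a block $B$ of level $i$. The group $H$ contains a copy of $P_i$ that permutes the sub-blocks of $B$ rigidly and fixes $\Omega\sm B$. Let $Y_j$ consist of the spins in the $j$-th sub-block together with all spins outside $B$.

Take a finite set $F$ of indices, two indices $j,j'\notin F$, and bounded measurable functions $f,\phi$. Let $\bar f$ and $\bar f'$ be averages of $f(Y_\cdot)$ over $\ell$ points in the orbits of $j$ and of $j'$ under $(P_i)_F$; these orbits are infinite. By $2$-transitivity, $\E(\bar f-\bar f')^2=O(1/\ell)$. Since $\E\,\phi(Y_F)\bar f=\E\,\phi(Y_F)f(Y_j)$, and likewise for $j'$, we get
\[
\E\,\phi(Y_F)f(Y_j)=\E\,\phi(Y_F)f(Y_{j'}).
\]
Changing one index at a time shows that the $Y_j$ are exchangeable. As $B$ and $i$ vary, these permutations of sub-blocks generate a dense subgroup of $\widehat H$, which gives the first claim. For the second, the multi-overlaps determine the law of the spins.
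\end{proof}

The averaging argument is of de Finetti type; see \cite{JT} for related results. The conclusion is hierarchical exchangeability in the sense of \cite{AP}. Under our assumptions, then, spin order parameters of any rank leave exactly the group whose representations were studied in \cite{BZ}.

The assumption $n\ge0$ cannot be dropped. For $n<0$, take infinite blocks indexed by the vertices of the random graph, and give each block count zero. Give the count $n2^{-d}$ to the union of the blocks with prescribed adjacencies to $d$ occupied ones. This is a positive pattern, and it is not regular.

Finiteness of the number of orbits forces $R<\infty$, and we make no claim about continuous breaking. Nor do we claim that \eqref{gg} holds for all ranks in a given model. For diluted models, the dependence of multi-overlaps on the overlap tree is derived in \cite{PanMP}, in an approximate form and from the cavity equations. Whether every solution of \eqref{gg} with infinitely many types is a limit of those found here remains open.

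\appendix

\section{Construction of the patterns}\label{appA}

\emph{Symmetric groups and circles.} The conditions are immediate for $S_t$. For the circle, (M1) is the relation $-1=-1+1-1$ for an arc cut at a point. Over a non-empty $F$ all orbits outside $F$ have count $-1$, which gives (M2) and (P). The one exception is the orbit of count $-2$ of $Z^\pm$ over two points, and it enters both sides of (M2) equally.

\emph{Wreath products.} Let $K$ and $L$ be transitive positive patterns whose orbits on pairs are symmetric, and let $K$ have degree $m>0$. In $K\wr L$, an orbit over $F$ is of one of two kinds. It may be an orbit of $K$ inside a block meeting $F$, and then it keeps its count. Or it is the preimage of an orbit of $L$, and then its count is multiplied by $m$. When a new block becomes occupied, its contribution $m$ is divided according to $K$, so (M1) holds. The product of successive counts along a tuple is the $L$-count of its blocks times the $K$-counts of its parts, so (M2) holds. Condition (P) is inherited.

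\emph{Rooted trees.} Let $K$ be $S_2$, or a $2$-transitive pattern on $\Lambda$ of degree $s>1$ satisfying (P) for $|F|\ge2$. Put $t=1/s$. Consider finite rooted trees in which each node (internal vertex) has at least two children, and in which the children of each node are labelled injectively by $\Lambda$, up to the action of $K$. We regard these as structures on their leaves, and include an edge above the top vertex. A new leaf can be attached in two kinds of position, to which we give the counts
\begin{equation}\label{counts}
\begin{array}{ll}
t-1&\mbox{for an edge,}\\
t\,\mu_K(O)&\mbox{for an orbit $O$ of unused labels at a node.}
\end{array}
\end{equation}
The orbits are those of the stabilizer of the labels in use. All these counts are negative.

Attaching a leaf to an edge replaces that position by the leaf, three edges and the unused labels at the new node, and
\[
1+3(t-1)+t(s-2)=t-1 .
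\]
Attaching a leaf at a node subdivides the orbits there according to $K$. It also replaces the contribution $t$ of the new child by $1+(t-1)$. Nothing else changes. Every position thus survives the addition of a leaf, so the class has amalgamation. We define $T(K)$ to be its Fra\"iss\'e limit, and the same computation gives (M1), with degree $t$.

The product of successive counts for a tree with $k$ leaves is
\begin{equation}\label{product}
t^k\prod_v\bigl(-t\,\mu_K(v)\bigr),
\end{equation}
where $\mu_K(v)$ is the product of successive counts of the labels at the node $v$. This does not depend on the order of the leaves, which gives (M2).

\emph{Unrooted trees.} Let $3/2\le s<2$. Consider finite unrooted trees whose internal vertices have valence at least three, or exactly three if $s=3/2$. Rooting such a tree at a leaf gives a tree of the class defining $T(S_{1/(s-1)})$. For symmetric $K$, the product \eqref{product} depends only on the number of leaves and the valences, and so not on the chosen root. The rooted counts therefore define a counting rule on the Fra\"iss\'e limit. This is $U_s$, one of the measures of \cite{HNS}. It is $3$-transitive, has degree $s$, and satisfies (P) for $|F|\ge2$. Hence $T(U_s)$ is defined and positive.

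\section{Blocks and cells}\label{appB}

Throughout this appendix the pattern is positive. Two tuples have the \emph{same type over} a set $A$, possibly infinite, if they lie in one $H_S$-orbit for every finite $S\subset A$. A definable set is a \emph{module} if all its points have the same type over its complement.

\begin{lemma}\label{conj}
An $F$-block of negative count has finitely many conjugates. The converse holds if $F\ne\emptyset$.
\end{lemma}

\begin{proof}
Let $M$ be a block in the orbit $B$. Choose a point in each of $r$ conjugates and apply (P) to the rest of $B$. This gives $\mu(B)\le r\mu(M)$, which bounds $r$ if $\mu(M)<0$. If there are exactly $r$ conjugates and $F\neq\emptyset$, then $\mu(M)=\mu(B)/r<0$.
\end{proof}

\begin{lemma}\label{class}
Let $F\ne\emptyset$, let $A\subset\Omega\sm F$ be definable over $F$, and let $b\notin A\cup F$. The set $[b]$ of points with the same type as $b$ over $F\cup A$ is an $F$-block, and $\mu([b])\le0$.
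\end{lemma}

\begin{proof}
The relation is $H_F$-invariant, so $[b]$ is a block. We may assume $A\ne\emptyset$. Let $E\supset F$ be finite and disjoint from $A$. Draw distinct points $a_1,a_2,\ldots$ from $A$ as follows: after $i$ draws, choose an orbit $O$ over $Ea_1\ldots a_i$ with probability $\mu(O)/(\mu(A)-i)$, and take a point in it.

Suppose $D\subset A$ is non-empty, and is definable over and disjoint from the points fixed so far. It is missed by all later draws with probability
\[
\prod_i\Bigl(1-\frac{\mu(D)}{\mu(A)-i}\Bigr)=0 .
\]
By induction on length, the drawn points almost surely include a representative of every $H_E$-orbit of tuples in $A$.

Take $E=Fb$ and put $X_\ell=\mu(b|Fa_1\ldots a_\ell)$, which is negative. The normalizing factors $\mu(A)-i$ do not depend on $E$. So (M2) allows us to exchange the sum over the $a_i$ with the sum over the points $b'\neq b$ counted by $X_\ell$:
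\[
\E X_\ell=1+\sum_O\mu(O)\,\pi_\ell(O).
\]
Here $O$ runs over the finitely many $H_{Fb}$-orbits in $H_Fb\sm\{b\}$. The number $\pi_\ell(O)$ is the probability, for draws with $E=Fbb'$ and $b'\in O$, that $b$ and $b'$ have the same type over $Fa_1\ldots a_\ell$. It equals $1$ if $O\subset[b]$. Otherwise some tuple in $A$ distinguishes $b$ from $b'$, and so does every tuple in its $H_E$-orbit; thus $\pi_\ell(O)\to0$. Hence $\mu([b])=\lim\E X_\ell\le0$.
\end{proof}

\begin{lemma}\label{nest}
An $F$-block $M$ with $\mu(M)\ge0$ is a module. If $M'$ is an $F'$-block meeting $M$, with $\mu(M')\le\mu(M)$ and $F'\cap M=\emptyset$, then $M\subset M'$.
\end{lemma}

\begin{proof}
The types over $\Omega\sm M$ divide $M$ into conjugate $F$-blocks. Suppose there are two of them, $M_1\ni y$ and $M_2\ni b$. By (P), $\mu(M_2)=\mu(M_1)>\mu(M)\ge0$. Apply Lemma~\ref{class} over $Fy$ with $A=\Omega\sm(M\cup F)$. Then $[b]\subset M_2$, and (P) gives $\mu(M_2)\le\mu([b])\le0$, a contradiction.

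For the second claim, suppose there is $c\in M'\sm M$. All points of $M$ have the same type over $F'c$, so $M\subset M'$. Otherwise $M'\subset M$. Then $M\sm M'$ has non-negative count, and is definable over $F$, $F'$ and a point of $M'$. By (P) it is empty.
\end{proof}

\subsection*{Proof of Proposition~\ref{local}(a)}

Proper $\emptyset$-blocks have count greater than $n\ge0$. Suppose that $F=Ex$ is a smallest non-empty set having a block $M\ni y$ of count zero. Let $\Gamma$ be the $H_E$-orbit of $(x,y)$, and let $\Gamma(u)=\{v:(u,v)\in\Gamma\}$. Transporting $M$ by $H_E$ defines $M(u,v)$ for all $(u,v)\in\Gamma$. We call these sets the \emph{blocks at $u$}. They partition $\Gamma(u)$, and by Lemma~\ref{conj} there are infinitely many. Lemma~\ref{nest} gives, whenever both sets are defined,
\begin{equation}\label{inc}
x'\notin M(x,y)\ \Longrightarrow\ M(x,y)\subset M(x',y).
\end{equation}
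We show that $M(x,y)$ does not depend on $x$. It is then an $E$-block of count zero other than $\Omega$, contrary to the choice of $F$.

\medskip
\emph{Step 1: the inclusion in \eqref{inc} is never strict.} Suppose that it can be. Then $M(x,y)$ has infinitely many images under $H_{Ey}$. Put
\[
W(x,y)=\{u: M(x,y)\mbox{ is a block at }u\}.
\]
This is an $Ey$-block containing $x$. It is disjoint from $M(x,y)$ and depends only on that set. It has infinitely many conjugates, so its count is non-negative, and Lemma~\ref{nest} gives
\begin{equation}\label{inc2}
y'\in\Gamma(x)\sm W(x,y)\ \Longrightarrow\ W(x,y)\subset W(x,y').
\end{equation}
We claim that
\begin{equation}\label{cover}
\Gamma(x)\subset M(x,y)\cup W(x,y).
\end{equation}
Suppose that $y'\in\Gamma(x)$ lies in neither set. By \eqref{inc2} there are two cases.

First let $W(x,y')=W(x,y)=W$. The set of $z\in\Gamma(x)\sm M(x,y)$ with $W(x,z)=W$ has negative count, so it consists of infinitely many blocks at $x$. Choose $y_1,y_2,y_3$ in three of them, and let $O$ be the orbit of $x$ over $Ey_1y_2y_3$. A point $u\in O$ lies in at most one $M(x,y_i)$, and $x$ lies in at most one $M(u,y_i)$. By \eqref{inc}, $M(u,y_i)=M(x,y_i)$ for some $i$. Hence $O\subset W$. The set $W\sm O$ is definable over $Exy_1y_2y_3$ and avoids these points. So $\mu(W)\le\mu(O)<0$, a contradiction.

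Next let $W(x,y)\subsetneq W(x,y')$. Then $y\in W(x,y')$ by \eqref{inc2}. Choose $g\in H_{Ex}$ with $gy=y'$, and put $y''=gy'$. Then $W(x,y'')$ properly contains $W(x,y')$, and contains $y$ and $y'$. The module $M(x,y)$ avoids $Exy''$, so it too lies in $W(x,y'')$. The sets $\Gamma(x)\cap W(x,y)$ and $\Gamma(x)\cap W(x,y'')$ have equal counts. Therefore
\[
\bigl(\Gamma(x)\cap W(x,y'')\bigr)\sm\bigl(W(x,y)\cup M(x,y)\bigr)
\]
has count zero. It is definable over $Exyy''$, avoids these points, and contains $y'$. This contradicts (P) and proves \eqref{cover}.

If $y,y'$ lie in different blocks at $x$, then \eqref{cover} shows that both $(y',y)$ and $(y,y')$ belong to $\Gamma$. So $\Gamma$ is symmetric. Now let $M(x,y)\subsetneq M(x',y)$. By \eqref{inc}, $x\in M(x',y)\subset\Gamma(x')$, and so $x'\in\Gamma(x)$. Since $x'\notin M(x,y)$, \eqref{cover} gives $x'\in W(x,y)$. This says that the two blocks are equal, a contradiction.

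\medskip
\emph{Step 2.} Suppose that $M'=M(x',y)$ differs from $M(x,y)$. By conjugacy, such an $x'$ then exists for every pair $(x,y)\in\Gamma$. By Step 1, $x'\in M(x,y)$ and $x\in M'$.

Let $z$ lie in another block at $x$. Then $z\notin M'$. Indeed, otherwise $x'\notin M(x,z)$ would give $M(x,z)=M(x',z)=M'\ni y$. Since $M'$ is a module containing $x$ and $y$, it follows that $(y,z)\in\Gamma$, and Step 1 gives $M(y,z)=M(x,z)$.

Exchanging the roles of $y$ and $z$, we get $M(z,y)=M(x,y)$. But $z\notin M'$ and Step 1 give $M(z,y)=M'$. This contradiction completes the proof. \qed

\subsection*{Proof of Proposition~\ref{local}(b) and (c)}

Let $D$ be definable over $F\ne\emptyset$, and put $A=\Omega\sm(D\cup F)$. Let $\bar d\in D^{k-1}$. By Lemma~\ref{class}, regularity and Lemma~\ref{conj}, the points of $D$ have finitely many types over $F\cup\bar d\cup A$. Their number has a bound $c$ independent of $\bar d$, since $H_F$ is oligomorphic.

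A type of $(k-1)$-tuples over $F\cup A$ then has at most $c$ extensions to $D^k$. For otherwise we could separate $c+1$ extensions by a finite $S\subset A$, and use $H_{F\cup S}$ to make their initial segments equal. By induction, $D^k$ has finitely many types over $F\cup A$. So they are already separated over $F\cup S_k$, for some finite $S_k\subset A$.

Let $\bar d,\bar d'\in D^k$ have the same type over $F\cup A$, and let $e\in D$. Choose $g\in H_{F\cup S_{k+1}}$ with $g\bar d=\bar d'$. Then $(\bar d,e)$ and $(\bar d',ge)$ are tuples in $D$ with the same type over $F\cup A$. Going back and forth, we obtain a permutation that maps $\bar d$ to $\bar d'$, fixes $F\cup A$, and agrees on each finite set with an element of $H$. It belongs to $H^D$ because $H$ is closed. This proves (b).

Let $M$ be an $F$-block. By (b), $H^M$ has a finest invariant partition of $M$ into finitely many parts. Since $H^M$ is normal in the stabilizer of $M$ in $H_F$, these parts are conjugate $F$-blocks. If $M$ is a cell, there is only one part by definition. If $\mu(M)>0$ and there were several, removing one would leave a set of positive count, contrary to (P). This proves (c). \qed

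\section{Primitive patterns}\label{appC}

\subsection{Fixing one point}

\begin{lemma}\label{one}
Let $X$ be a primitive regular pattern. Either $X\sm\{x\}$ is a single cell over $\{x\}$, or $X$ is a dense linear order without endpoints and $H$ is its automorphism group, possibly extended by the reversals. In the second case the cells over a non-empty finite set are the open intervals and rays that it cuts out. Each has count $-1$, and the degree is $-1$.
\end{lemma}

\begin{proof}
We call the cells over $\{x\}$ the cells at $x$, and write $C_x(y)$ for the one containing $y$.

\emph{No cell is shared by two points.} Let $\mathcal C(x)$ be the set of cells at $x$ that are also cells at another point, and suppose it is non-empty. Choose $x\ne y$ with $\mathcal I=\mathcal C(x)\cap\mathcal C(y)$ as large as possible. If $\mathcal C(x)=\mathcal C(y)$, then $\mathcal C$ is constant by primitivity. This is absurd, since a cell at $u$ does not contain $u$. So there is $C\in\mathcal C(y)\sm\mathcal I$.

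The Jordan set $D=C_x(y)$ is disjoint from the members of $\mathcal I$, so these are cells at every point of $D$. By maximality, two points of $D$ share no other cell. Hence $C$ is a cell at some $u\notin D$, and $C$ has infinitely many images under $H^D$. All of them are cells at $u$, which is impossible.

A cell at $x$ that avoids $y$ lies in a cell at $y$. If the latter avoided $x$, the two would be equal by persistence. Thus
\begin{equation}\label{B}
\mbox{every cell at $x$ other than $C_x(y)$ lies in $C_y(x)$.}
\end{equation}
If $a,b,c$ were in three different cells at $x$, then by \eqref{B} no other point would have this property. So $\{x\}$ would be definable over $\{a,b,c\}$, contrary to (P). There are therefore at most two cells at $x$.

Suppose that there are two; this is a bisection structure in the terminology of \cite{Snowden}. Write $A_{xy}$ for the cell at $x$ avoiding $y$. Say that $z$ is \emph{between} $x$ and $y$ if they lie in different cells at $z$. Call a triple a \emph{tripod} if none of its points is between the other two.

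\emph{Some pair lies in no tripod.} Let $z$ be between $x$ and $y$, and let $C$ be its cell over $\{x,y\}$. Take $z'\in C\sm\{z\}$, with $z'\in C_z(y)$, say. Then $x\in A_{zz'}$ and $y\in A_{z'z}$. If $\{z,z',u\}$ were a tripod, $z$ would be between $x$ and $u$, while $z'$ would not. Since $C$ is a Jordan set, this forces $u\in C$, so $u$ is between $x$ and $y$. But \eqref{B} puts both $x$ and $y$ in $C_u(z)=C_u(z')$.

\emph{Lying in no common tripod is an equivalence relation.} Let $\{x,z,u\}$ be a tripod and $y$ a fourth point. We need a tripod containing $y$ and one of $x,z$. If $\{x,y,z\}$ is not one, then up to symmetry there are two cases.
\begin{itemize}
\item If $y\in A_{xz}=A_{xu}$, then \eqref{B} gives $y\in C_z(u)$, $y\in C_u(z)$ and $z,u\in C_y(x)$. So $\{y,z,u\}$ is a tripod.
\item If $y$ is between $x$ and $z$, and $u\in C_y(x)$, then \eqref{B} gives $C_x(y)=C_x(z)=C_x(u)$ and $C_u(y)=C_u(z)=C_u(x)$. So $\{x,y,u\}$ is a tripod.
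\end{itemize}
By primitivity there are no tripods at all.

By \eqref{B}, each cell at $x$ is comparable under inclusion with exactly one cell at $y$. If $y$ is between $x$ and $z$, then $A_{xy}\subset A_{yz}\subset C_z(y)$, and the other three cells form a chain as well. So the cells form two chains. These order $X$ linearly, the cells at $x$ being the two rays.

The order-preserving subgroup of $H$ has index at most two, so it is transitive by primitivity. Since rays are Jordan sets, it is transitive on increasing $k$-tuples for all $k$. This identifies the order, the group and the cells. The count $c$ of an interval satisfies $c=2c+1$. For $x<a<b$, (M2) gives $\mu(b|xa)=\mu(a|xb)=-1$, so upper rays have count $-1$. The same holds for lower rays.
\end{proof}

\subsection{Fixing two points}

\begin{lemma}\label{two}
Let $H$ be closed and $2$-transitive on $Y$. Suppose that $H_x$, acting on $Y\sm\{x\}$, is the group of a regular pattern, is imprimitive, and preserves no non-trivial partition into finitely many parts. Let $[y]_x$ be the blocks of a maximal proper block system, chosen $H$-equivariantly. They have positive count, and the section $Q_x$ that they form is an $H_x$-invariant linear order of degree $-1$. It can be oriented so that
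\[
O(x,y)=\{z:[z]_x<[y]_x\}\quad\mbox{equals }O(y,x),\qquad
E_x=\{z:[z]_x>[y]_x\}\subset[x]_y .
\]
\end{lemma}

\begin{proof}
The blocks have positive count by Lemma~\ref{conj} and regularity, so $Q_x$ is a primitive regular pattern. By Lemma~\ref{one}, the set $J(x,y)=Y\sm(\{x\}\cup[y]_x)$ consists of one or two cells over $\{x,y\}$. Each of them lies in $[x]_y$ or in $J(y,x)$.

Suppose that all lie in $[x]_y$; by $2$-transitivity this then holds for all pairs. Take $a,b,c$ in three different blocks at $x$. For any $y\ne x$, two of them lie in $J(x,y)\subset[x]_y$. So $\{x\}$ is definable over $\{a,b,c\}$, which is impossible.

Suppose that all lie in $J(y,x)$. Then $L(x,y)=\{x\}\cup[y]_x$ is symmetric in $x$ and $y$, and is determined by any two of its points. Take $z\notin L(x,y)$, and a third point $u$ of $L(z,y)$; then $u\notin L(x,y)$. Since $[y]_x$ is a Jordan set avoiding $z$ and $u$, all its points lie in $L(z,u)$. It has more than one point, so $L(z,u)=L(x,y)$, a contradiction.

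Hence there are two cells, one equal to $J(x,y)\cap J(y,x)$ and the other inside $[x]_y$. They cannot be exchanged by $H_{xy}$. By Lemma~\ref{one}, $Q_x$ is an invariant linear order, and we orient it so that the first cell is the lower ray.
\end{proof}

Let $Y$ be a regular pattern of degree $t$ whose group satisfies Lemma~\ref{two}. We call such a pattern \emph{tree-like}, and call the sets $N(x,y)=Y\sm O(x,y)$ its \emph{nodes}.

Every node containing a point $u$ has the form $N(u,v)$. Indeed, for $u\in N(x,y)\sm\{x,y\}$ we have $u\in[y]_x$ or $u\in[x]_y$, and correspondingly $N(x,y)$ equals $N(x,u)$ or $N(y,u)$. So the nodes containing $u$ are nested, and the nodes form a rooted tree in which $N(x,y)$ is the smallest node containing $x$ and $y$.

A node is partitioned into \emph{children}, two of its points being in different children if no smaller node contains both. The child of $N(x,y)$ containing $x$ is the $\{y\}$-block $\{x\}\cup E_x$. Writing $V$ for the union of the children that contain neither $x$ nor $y$, we have
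\[
Y\sm\{x,y\}=O(x,y)\sqcup E_x\sqcup E_y\sqcup V,\qquad [x]_y=\{x\}\cup E_x\cup V .
\]
If $m=\mu([y]_x)$, then $Y\sm\{x\}$, $O(x,y)$ and $E_x$ all have count $-m$. So $t=1-m$, a child has count $t$, and $\mu(V)=1-2t$. By (P),
\begin{equation}\label{half}
1/2\le t<1,\qquad\mbox{with $t=1/2$ exactly when }V=\emptyset .
\end{equation}
In particular the children and the blocks $[x]_y$ have positive count, and are Jordan sets.

The \emph{node group} $K$ is the closure of the group induced on the set $\Lambda$ of children of a node. It is $2$-transitive, and carries the counting rule $\mu/t$. If $t=1/2$ it is $S_2$. Otherwise, since children are Jordan sets, the stabilizer $K_\lambda$ of the child containing $x$ is the group of the section formed by the children in $[y]_x$. This section has degree $m/t=1/t-1\in(0,1)$.

\begin{lemma}\label{tri}
A primitive positive pattern $X$ of degree $t\ge0$ is $S_t$, $Z$, $Z^\pm$, or tree-like. If it is tree-like, then either its node group $K$ is symmetric, or $K_\lambda$ is the group of a tree-like pattern of degree $1/t-1$.
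\end{lemma}

\begin{proof}
By Lemma~\ref{one}, the complement of a point is a cell. If the complement of every non-empty finite set is a cell, then $X=S_t$. Otherwise let $j\ge2$ be the least size for which this fails; then $H$ is $j$-transitive. Fixing $j-2$ points leaves a regular pattern $Y$ of degree $t-j+2$.

If $Y\sm\{x\}$ is primitive, it is a linear order by Lemma~\ref{one}, and $Y$ has degree $0$. If it is imprimitive, $Y$ is tree-like, and has degree at least $1/2$ by \eqref{half}. Since $t<1$, both cases force $j=2$ and $Y=X$.

In the first case $H$ is transitive on $k$-element subsets for all $k$. By Cameron's theorem \cite{Cameron}, a closed group of countably infinite degree with this property is the full symmetric group, or the group of the linear or the cyclic order of the rationals, with or without reversals. Here $H$ is not symmetric and the complement of a point is a cell, so the order is cyclic. The counts are given by Lemma~\ref{one}.

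Now let $X$ be tree-like with $t>1/2$. The pattern of $K_\lambda$ has positive degree, so by (P) it has no non-trivial invariant partition into finitely many parts. It is primitive, since otherwise Lemma~\ref{two}, applied to $K$, would make its degree negative. By the first part it is symmetric or tree-like.
\end{proof}

\subsection{The node group}

\begin{lemma}\label{ident}
Let $X$ be tree-like. Suppose that for every finite set of at least two children, the orbits of its stabilizer in $K$ on the other children are cells. Then $X=T(K)$, and every orbit of $H_F$ outside a non-empty finite set $F$ is a cell.
\end{lemma}

\begin{proof}
Each finite $F\subset X$ spans a labelled tree as in Appendix~\ref{appA}. We show that the points attached in a given position form a cell over $F$, with the count \eqref{counts}.

For an edge, choose $x\in F$ below it. If $F=\{x\}$ the set is $X\sm\{x\}$. Otherwise it is the lift of an interval or a ray of $Q_x$, whose endpoints are classes of points of $F$. It is thus a cell over these points and $x$, of count $-m=t-1$.

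For an orbit $O$ of unused children at a node, choose one point of $F$ in each occupied child. The set is the lift of $O$, so it is a cell over the chosen points, of count $t\mu_K(O)$.

In both cases the set avoids $F$, and is a cell over $F$ by persistence. By induction on the number of leaves, every labelled tree occurs, and tuples with isomorphic labelled trees lie in one orbit. So $X$ is the Fra\"iss\'e limit of these trees.
\end{proof}

\begin{lemma}\label{ext}
Let $K$ be a closed $(b+2)$-transitive group on $\Lambda$, with $b\ge1$, such that the pointwise stabilizer of a $b$-element set $B$ is the group of a tree-like pattern on $\Lambda\sm B$. Then $b=1$. Moreover, $K$ preserves an unrooted tree structure on $\Lambda$ which, rooted at $p$, is the tree of $K_p$. The node group of $K_p$ is a point stabilizer in a closed $3$-transitive group.
\end{lemma}

\begin{proof}
Let $F=B\cup\{x,y\}$. The cell $E_x$ is the only cell $C$ over $F$ for which $C\cup\{x\}$ is a Jordan set. Indeed, an element fixing $B$, $y$ and a point of $E_x$ preserves the child $\{x\}\cup E_x$. Every permutation of $F$ is induced by $K$. So each $f\in F$ has a unique such cell $E_f$, and these cells are distinct.

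Let $p\in B$, and suppose that $E_p\subset V$. Apply to the Jordan set $\{x\}\cup E_x\cup V$ an element that transposes $y$ and $p$ and fixes the rest of $F$. The image is a Jordan set that contains $x$ and $E_y$, and avoids $E_p$ and $F\sm\{x\}$. So for $u\in E_y$ and $v\in E_p$, some element fixes $B$, $y$ and $v$, and maps $u$ to $x$. This is impossible, since $v\in O(u,y)$ and $v\notin O(x,y)$. Hence $E_p=O(x,y)$ for every $p\in B$, and $b=1$.

For four distinct points, write $pw|xy$ if $w\in O(x,y)$ in the tree of $K_p$. We have just shown that this means $w\in E_p$, with respect to $F=\{p,x,y\}$. In the tree of $K_x$, the same condition reads $y\in O(p,w)$. So $pw|xy$ is equivalent to $xy|pw$. It is also symmetric in $x,y$, and therefore depends only on the partition into two pairs.

From the tree of $K_p$ we see that $pw|xy$ excludes $px|wy$. We also see that it implies $pe|xy$ or $pw|xe$ for any fifth point $e$. On a finite set, a relation with these properties comes from a unique unrooted tree with that set of leaves, $pw|xy$ meaning that the paths $pw$ and $xy$ are disjoint \cite{BD}; see also \cite{AN}.

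A triple $\{p,x,y\}$ thus determines a vertex and a partition of $\Lambda$ into branches. These are $\{p\}\cup E_p$ and the children of $N(x,y)$. The stabilizer of the vertex is $3$-transitive on the branches, because $K$ is $3$-transitive. Since $\{p\}\cup E_p$ is a Jordan set, the stabilizer of this branch induces on the others a group whose closure is the node group of $K_p$.
\end{proof}

\subsection*{Proof of Proposition~\ref{prim}}

The entries of Table~\ref{tab} are positive by Appendix~\ref{appA}, and they are $2$-transitive. Conversely, by Lemma~\ref{tri} it remains to consider a tree-like pattern $X$ of degree $t$. If its node group $K$ is symmetric, then $X=T(S_{1/t})$ by Lemma~\ref{ident}.

Otherwise $K_\lambda$ is tree-like of degree $\nu=1/t-1$, and \eqref{half} gives $1/2<t\le2/3$. By Lemma~\ref{ext}, the node group $K'$ of $K_\lambda$ is a point stabilizer in a transitive group. If $K'$ were not symmetric, its own point stabilizer would be tree-like by Lemma~\ref{tri}. That transitive group would then contradict Lemma~\ref{ext} with $b=2$. So $K'$ is symmetric, and $K_\lambda=T(S_{1/\nu})$ by Lemma~\ref{ident}.

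The orbits of $K$ on tuples now correspond to unrooted trees, with the counts of $T(S_{1/\nu})$, so $K=U_{1/t}$. The orbits of its stabilizers are cells, and a second application of Lemma~\ref{ident} gives $X=T(U_{1/t})$. The last assertion of the proposition is clear for $S_t$, and is part of Lemma~\ref{ident} for the trees. \qed

\end{document}
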